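\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\Omc}{\mathcal{O}}
\newcommand{\Fmc}{\mathcal{F}}
\newcommand{\Dmf}{\mathfrak{D}}
\newcommand{\Amf}{\mathfrak{A}}
\newcommand{\Jmf}{\mathfrak{J}}
\newcommand{\Mmf}{\mathfrak{M}}
\newcommand{\dom}{\mathrm{dom}}
\newcommand{\mn}[1]{\mathsf{#1}}
\newcommand{\PTime}{\textup{\textsc{PTime}}}
\newcommand{\NP}{\textup{\textsc{NP}}}
\newcommand{\coNP}{\textup{\textsc{coNP}}}
\newcommand{\NExp}{\textup{\textsc{NExpTime}}}
\newcommand{\SROIQ}{\mathcal{SROIQ}}

\title{Dichotomies in Ontology-Mediated Querying\\ with Universal First-Order Ontologies}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
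\maketitle

\begin{abstract}
We classify the data complexity of ontology-mediated querying, on the level of ontologies, for the whole universal fragment of first-order logic with equality and constants. This fragment contains all negation-free disjunctive Datalog programs with constraints and inequalities. Its ontologies need be neither guarded nor invariant under disjoint unions. Queries are unions of conjunctive queries, and data and queries may use any relation symbols. We prove that for every such ontology, either all queries are rewritable into Datalog with inequality or some query is \coNP-hard. The criterion that separates the two cases is \NExp-complete. It also separates \PTime{} from \coNP-hardness when unary predicates can be closed, and time $n^{O(\log n)}$ from \coNP-hardness when arbitrary predicates can be closed. Our hardness technique further yields a decidable \PTime/\coNP{} dichotomy for $\SROIQ$ (OWL~2~DL) ontologies in normal form, without the unique name assumption. Unless $\PTime=\NP$, the dichotomy for universal ontologies is lost if a single existential quantifier is placed before or after the universal ones, or if queries may not use union. Under the same assumption, it is undecidable whether an ontology from the full guarded fragment has \PTime{} evaluation of conjunctive queries.
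\end{abstract}

\noindent\textbf{Keywords:} Ontology-Mediated Querying; Disjunctive Datalog; Closed Predicates; Dichotomies

\section{Introduction}

An ontology adds background knowledge to incomplete data, and a query is then answered by returning what holds in all models of the two. Disjunction in the ontology can make this task \coNP-hard in the size of the data, but it does not always do so. Lutz and Wolter \cite{LW17} therefore proposed to classify individual ontologies. An ontology is tractable if every query can be evaluated in \PTime{} w.r.t.\ it, and hard if some query is \coNP-hard. Hernich, Lutz, Papacchini, and Wolter \cite{HLPW} proved that no third case occurs in several parts of the guarded fragment (GF) of depth one or two. They also showed that tractability there means rewritability into Datalog$^{\neq}$, and that slightly larger languages contain intermediate ontologies.

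Their dichotomies rest on two assumptions. Guardedness provides tree-like models. Invariance under disjoint unions allows one to make independent copies of an unresolved disjunction. As a consequence, a tractable ontology is \emph{materializable}: every consistent instance has a single model that yields exactly the certain answers. Hernich et al.\ observe that this consequence fails without invariance and leave that case open. It arises as soon as an ontology uses nominals or bounds the size of a class.

The aim of this paper is \emph{a classification that needs neither assumption}. We obtain one for all \emph{universal} ontologies, that is, finite sets of sentences $\forall\bar x\,\varphi$ with $\varphi$ quantifier-free. There is no restriction on arities, equality, constants, or the number of variables. This covers negation-free disjunctive Datalog \cite{EGM97}, transitivity and role composition, keys, and denial constraints. We also allow predicates to be \emph{closed}, which means that the data is complete for them \cite{LSW19}. Queries are unions of conjunctive queries (UCQs) unless we speak of conjunctive queries (CQs). As in \cite{HLPW}, data and queries may use all relation symbols.

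\begin{figure}[t]
\centering\small
\begin{tabular}{|l|l|l|l|}
\hline
Status & Ontologies & Queries & Result\\
\hline\hline
No dichotomy & $\exists\forall^*$ and $\forall^*\exists$ & UCQ & Theorem~\ref{thm:nodich}\\
 & $\forall^*$ & CQ & Theorem~\ref{thm:nodich}\\
\hline
Tractability undecidable & full GF & CQ & Theorem~\ref{thm:undec}\\
\hline\hline
Time $n^{O(\log n)}$ or \coNP-hard & $\forall^*$, any closed predicates & UCQ & Theorem~\ref{thm:main}\\
\hline
\PTime{} or \coNP-hard & $\forall^*$, unary or no closed predicates & UCQ & Theorem~\ref{thm:main}\\
 & $\SROIQ$ in normal form, no unique names & UCQ & Corollary~\ref{cor:owl}\\
\hline
\end{tabular}
\caption{Overview. The upper part assumes $\PTime\neq\NP$. In the lower part, the separating criterion is decidable.}
\label{fig:results}
\end{figure}

Figure~\ref{fig:results} lists the results. The main one is that a single combinatorial property, which we call \emph{alternation}, determines the complexity of a universal ontology. If the ontology alternates, then some UCQ is \coNP-hard. If it does not, then every UCQ can be evaluated in time $n^{O(\log n)}$, and every UCQ is Datalog$^{\neq}$-rewritable provided that all closed predicates are unary. Alternation is \NExp-complete to decide. For closed predicates of higher arity, we do not know whether $n^{O(\log n)}$ can be lowered to a polynomial.

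Tractability here goes beyond materializability. For example, let
\begin{align*}
\Omc_1&=\{\forall x\,(\mn{Vehicle}(x)\to\mn{Car}(x)\vee\mn{Bus}(x))\},\\
\Omc_2&=\Omc_1\cup\{\text{``there are at most three buses''}\}.
\end{align*}
Then $\Omc_1$ is hard and $\Omc_2$ is tractable, although an instance that lists $n$ vehicles has $\Theta(n^3)$ minimal models w.r.t.\ $\Omc_2$. Our theorem implies that this behavior is typical. Without closed predicates, the number of minimal models of a universal ontology grows either polynomially or exponentially, and exponential growth always comes with a hard query.

The hardness argument applies to arbitrary first-order ontologies. We use it to prove a decidable dichotomy for $\SROIQ$, the logic behind OWL~2~DL, with nominals, counting, and role chains. This result is for ontologies in normal form and for the OWL semantics, in which different names may denote the same element.

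The remaining results show the limits of the main theorem, assuming $\PTime\neq\NP$. One existential quantifier at either end of the prefix produces intermediate ontologies. So does the restriction to CQs, and it follows that there is no dichotomy for pairs of a universal ontology and a query. Finally, tractability for CQs is undecidable for Boolean combinations of two-variable guarded sentences of depth one. For conjunctions of these sentences it is decidable \cite{HLPW}.

Two techniques carry the positive results. For hardness, we replace disjoint copies of an instance by an indiscernible sequence of tuples inside a single model. For tractability, we view the choice of a disjunct as an online learning problem. A \emph{predictor} proposes one disjunct for each ground rule and is told when a model contradicts a proposal. If it errs fewer than $d$ times, then the list of its errors determines a minimal model. In the absence of alternation, a sunflower argument gives constant $d$ for unary closed predicates, and a halving argument gives $d=O(\log n)$ in general.

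\medskip\noindent\textbf{Related Work.}
The closest work is \cite{LW17,HLPW}. The languages studied there have existential quantifiers and are incomparable with the universal fragment. For universal ontologies that are invariant under disjoint unions and have no closed predicates or constants, our dichotomy can be derived from the hardness theorem of \cite{HLPW}. Tractability is related to Horn rewritability in \cite{HLPW18}, with and without unique names, for description logics without nominals. Ontology-level dichotomies with closed predicates are known for DL-Lite and $\mathcal{EL}$ \cite{LSW19}. On the level of single queries, \emph{monadic} disjunctive Datalog without inequality has a dichotomy by \cite{BCLW14} and the CSP dichotomy \cite{Bul17,Zhu20}, which we do not use. Unrestricted SNP, whose first-order part is a universal sentence, has none \cite{FV98}. Datalog-rewritability of disjunctive programs for fact entailment is studied in \cite{KNG16}. A division into quasi-polynomial and \NP-complete cases is known for full constraint satisfaction problems with lists \cite{FH06}.

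We borrow several ideas. Stretching indiscernible sequences goes back to Ramsey \cite{Ram30}, and bounded alternation along them is how model theory characterizes NIP formulas \cite{Sim15}. Sunflowers are due to Erd\H{o}s and Rado \cite{ER60}, and mistake bounds to Littlestone \cite{Lit88}. Lemma~\ref{lem:log} is an effective, many-valued version of the disambiguation argument of Alon, Hanneke, Holzman, and Moran \cite{AHHM21}. Our Datalog programs nest derivations much like those of Kolaitis and Vardi for disjoint paths \cite{KV95}. Hiding choices from CQs behind an additional disjunct is taken from an example in \cite{HLPW}. Products of models also underlie the undecidability results for CQ entailment in \cite{BLRWZ19}.

\section{Preliminaries}

We extend the setting of \cite{HLPW} by constants and closed predicates. We write $[m]$ for $\{1,\dots,m\}$. An \emph{instance} $\Dmf$ is a finite non-empty set of facts $R(\bar a)$, where $\bar a$ is a tuple of constants. An \emph{ontology} $\Omc$ is a finite set of first-order sentences that may use equality and constants, but no other function symbols. It comes with a finite set of \emph{closed} relation symbols, possibly empty. All other symbols are \emph{open}.

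The set $\dom(\Dmf)$ consists of the constants of $\Dmf$ and those of the ontology under consideration. Except in Section~\ref{sec:owl}, we assume standard names, so every constant denotes itself. A \emph{model of $\Omc$ and $\Dmf$} is a structure that satisfies $\Omc$, contains $\dom(\Dmf)$ and all facts of $\Dmf$, and has no closed facts besides those of $\Dmf$.

For a UCQ $q$ and a tuple $\bar a$ over $\dom(\Dmf)$, we write $\Omc,\Dmf\models q(\bar a)$ if $q(\bar a)$ holds in all models of $\Omc$ and $\Dmf$. \emph{Evaluating} $(\Omc,q)$ means deciding this for given $\Dmf$ and $\bar a$. A \emph{Datalog$^{\neq}$-rewriting} of $(\Omc,q)$ is a Datalog program that computes these answers on all instances. Its rule bodies may use inequalities, the constants of $\Omc$, a predicate for $\dom(\Dmf)$, and negated closed atoms.

\begin{definition}
\emph{UCQ-evaluation w.r.t.\ $\Omc$} is \emph{in \PTime} (or \emph{Datalog$^{\neq}$-rewritable}) if this holds for $(\Omc,q)$ for every UCQ $q$. It is \emph{\coNP-hard} if evaluating $(\Omc,q)$ is \coNP-hard for some UCQ $q$. The same terms are used for CQs.
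\end{definition}

An ontology is \emph{universal} if all its sentences have the form $\forall\bar x\,\varphi$ with $\varphi$ quantifier-free. By passing to conjunctive normal form, we write it as a set of \emph{rules}
\[
\beta(\bar x)\to\alpha_1(\bar x)\vee\dots\vee\alpha_m(\bar x)\qquad(m\ge0).
\]
The \emph{heads} $\alpha_i$ are open relational atoms without constants. The \emph{body} $\beta$ is a conjunction of open atoms, closed literals, equalities, and inequalities. A constant $c$ in a head is replaced by a new variable $x$, with $x=c$ added to the body. There may be exponentially many rules, but each has size linear in that of $\Omc$.

Universal sentences are preserved under substructures that contain the constants. It thus suffices to consider models with domain $\dom(\Dmf)$, and evaluation is in \coNP. Such a model is \emph{minimal} if its set of facts is minimal under inclusion. We have $\Omc,\Dmf\models q(\bar a)$ iff $q(\bar a)$ holds in all minimal models.

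\section{Alternation}

We introduce the property that takes the place of non-materializability and show that it implies \coNP-hardness.

\begin{definition}\label{def:alt}
Let $\Omc$ be universal. A sequence of tuples of equal length in a structure is \emph{indiscernible} if any two subsequences of equal length satisfy the same equalities and the same closed atoms, where the constants of $\Omc$ may be used. An \emph{alternating sequence} for a rule $\beta\to\alpha_1\vee\dots\vee\alpha_m$ of $\Omc$ with $m\geq1$ is an indiscernible sequence $\bar a_1,\dots,\bar a_n$ in some structure $\Amf\models\Omc$ such that
\[
\Amf\models\beta(\bar a_j)\wedge\neg\alpha_i(\bar a_j)\quad\text{whenever } j\equiv i\pmod m.
\]
We say that $\Omc$ \emph{alternates} if one of its rules has alternating sequences of all lengths.
\end{definition}

\begin{example}
The ontology $\Omc_1$ from the introduction alternates. In an alternating sequence for $\Omc_2$, the first element is a bus and the second is not. By indiscernibility all elements are distinct, so the length is at most six.

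Now let $\Omc$ state that every element is $\mn{Early}$ or $\mn{Late}$, that $<$ is a strict linear order, and that no $\mn{Late}$ element precedes an $\mn{Early}$ one. If $<$ is open, then $\Omc$ alternates. If $<$ is closed, then indiscernible sequences of elements are monotone, and $\Omc$ does not alternate.
\end{example}

\begin{theorem}\label{thm:hard}
If a universal ontology $\Omc$ alternates, then UCQ-evaluation w.r.t.\ $\Omc$ is \coNP-hard. Moreover, there are instances with $O(n)$ elements and $2^{\Omega(n)}$ minimal models.
\end{theorem}

We isolate the reduction in a lemma about arbitrary ontologies. Let $q_1(\bar x),\dots,q_m(\bar x)$ be CQs, in which we allow equalities and unused variables from $\bar x$. Let $\Dmf_1,\Dmf_2,\dots$ be instances over a fixed finite signature, where $\Dmf_n$ has distinguished tuples $\bar a_1,\dots,\bar a_n$ and is computable in time polynomial in $n$. The \emph{profile} of a model $\Amf$ of $\Omc$ and $\Dmf_n$ is the sequence $Z_1,\dots,Z_n$ with
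\[
Z_j=\{i\in[m]\mid\Amf\not\models q_i(\bar a_j)\}.
\]
The instances form a \emph{choice family} if the following hold, where profiles of all lengths are considered.
\begin{description}
\item[(C1)] No profile has the entry $[m]$.
\item[(C2)] Every non-empty subsequence of a profile is a profile.
\item[(C3)] For every $n$, some profile of length $n$ has $i\in Z_j$ whenever $j\equiv i\pmod m$.
\end{description}

Without invariance, the options available at one tuple depend on the choices made at all others, and a few tuples may have options that the rest lack. The proof below first forces a context in which no further option is available often. It then uses several copies of the input formula to absorb the exceptions.

\begin{lemma}\label{lem:choice}
If an ontology $\Omc$ has a choice family, then UCQ-evaluation w.r.t.\ $\Omc$ is \coNP-hard. This holds with and without standard names.
\end{lemma}

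\begin{proof}
Let $\Fmc$ be a family of subsets of $[m]$. Call a profile \emph{$(\Fmc,n)$-rich} if it can be cut into $n$ consecutive segments, each of which has, for every $F\in\Fmc$, an entry that includes $F$. Call $\Fmc$ \emph{unbounded} if there are $(\Fmc,n)$-rich profiles for all $n$. The family of singletons is unbounded by (C3). Extend it to a maximal unbounded family $\Fmc$.

Let $F_0$ be a largest member of $\Fmc$. By (C1) there is an $i\in[m]\setminus F_0$, and we put $F_1=\{i\}$. Then $F_0,F_1\in\Fmc$ and $F_0\cup F_1\notin\Fmc$. By maximality, there is an $\ell$ such that
\begin{equation}\label{eq:rich}
\text{no profile is $(\Fmc\cup\{F_0\cup F_1\},\ell)$-rich.}
\end{equation}
Write $\theta_F$ for $\bigvee_{i\in F}q_i$. Take fresh open symbols $G_F$ for $F\in\Fmc$ and $C_{e_1e_2e_3}$ for $e_1,e_2,e_3\in\{0,1\}$. Let $q$ be the disjunction of all sentences
\[
\exists\bar x\,\bigl(G_F(\bar x)\wedge\theta_F(\bar x)\bigr)
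\qquad\text{and}\qquad
\exists\bar x_1\bar x_2\bar x_3\,\Bigl(C_{e_1e_2e_3}(\bar x_1,\bar x_2,\bar x_3)\wedge\bigwedge_{h=1}^3\theta_{F_{e_h}}(\bar x_h)\Bigr).
\]
After distributing and eliminating equalities, $q$ is a Boolean UCQ.

Given a 3-CNF $\varphi$, let $\varphi'$ consist of $\ell$ variable-disjoint copies of $\varphi$, with variables $1,\dots,v$. Put $n=v(|\Fmc|+1)$ and divide the tuples of $\Dmf_n$ into $v$ consecutive groups of equal size. The first tuple of group $u$ is called $\bar b_u$. Assign the other tuples of the group bijectively to the members of $\Fmc$, and add the fact $G_F(\bar a_j)$ if $\bar a_j$ is assigned to $F$. For each clause $(u_1=e_1)\vee(u_2=e_2)\vee(u_3=e_3)$ of $\varphi'$, add $C_{e_1e_2e_3}(\bar b_{u_1},\bar b_{u_2},\bar b_{u_3})$. Call the result $\Dmf$. We show that $\varphi$ is satisfiable iff $\Omc,\Dmf\not\models q$.

Let $s$ be an assignment that satisfies $\varphi'$. Assign $F_{s(u)}$ to $\bar b_u$, so that now each position $j$ has a member of $\Fmc$ assigned to it. From the $j$-th segment of an $(\Fmc,n)$-rich profile, pick an entry that includes this member. By (C2), the picked entries form the profile of a model of $\Omc$ and $\Dmf_n$. Interpret the fresh symbols in it by exactly the added facts. Then $q$ is false.

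Conversely, take a model of $\Omc$ and $\Dmf$ in which $q$ is false. In every group and for every $F\in\Fmc$, the entry of the tuple assigned to $F$ includes $F$. By \eqref{eq:rich}, the entry of $\bar b_u$ includes $F_0\cup F_1$ for fewer than $\ell$ variables $u$. So some copy of $\varphi$ has no such variable. In that copy, let $s(u)=1$ iff the entry of $\bar b_u$ includes $F_1$. Since $q$ is false, every clause has a literal $u=e$ such that the entry of $\bar b_u$ includes $F_e$. This implies $s(u)=e$, so $\varphi$ is satisfiable.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
Let $\beta\to\alpha_1\vee\dots\vee\alpha_m$ have alternating sequences of all lengths. Clearly $m\geq2$. Let $r\ge2$ bound the arities of the closed symbols. In an indiscernible sequence, the equalities and closed atoms on the first $r$ tuples determine those on the whole sequence. There are finitely many possibilities for them, and we fix one that occurs in arbitrarily long alternating sequences.

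Take the first $n$ tuples of such a sequence. Let $\Dmf_n$ consist of the closed facts on their elements and the constants of $\Omc$, the open atoms of $\beta(\bar a_1),\dots,\beta(\bar a_n)$, and a fact $U(e)$ for each of these elements, with $U$ fresh. Up to renaming, $\Dmf_n$ depends only on $n$, and it is computable in time polynomial in $n$.

With $q_i=\alpha_i$, this is a choice family. Every model of $\Omc$ and $\Dmf_n$ satisfies all $\beta(\bar a_j)$, which gives (C1). For (C2), restrict a model to the constants of $\Omc$ and the elements of the $t$ chosen tuples. The restriction satisfies $\Omc$, and by indiscernibility it is a model of $\Dmf_t$ after renaming. For (C3), restrict the structure that carries the alternating sequence to $\dom(\Dmf_n)$. Hardness now follows from Lemma~\ref{lem:choice}.

By (C2) and (C3), for every $s\in[m]^n$ there is a model of $\Omc$ and $\Dmf_n$, and hence a minimal one, in which all $\alpha_{s_j}(\bar a_j)$ are false. By (C1), a single model serves at most $(m-1)^n$ tuples $s$. So there are at least $(m/(m-1))^n$ minimal models.
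\end{proof}

\section{Predictors}

We turn to universal ontologies that do not alternate. The goal is to replace such an ontology, on each instance, by a small number of Horn programs.

Fix a universal ontology $\Omc$ and an instance $\Dmf$ of size $n$. A \emph{ground rule} is a pair $g=(\rho,\bar a)$ such that $\rho$ is a rule of $\Omc$, the tuple $\bar a$ is over $\dom(\Dmf)$, and the equalities, inequalities, and closed literals in the body of $\rho$ are true of $\bar a$ in $\Dmf$. We write $B(g)$ for the set of open atoms in the instantiated body and $\alpha_i(g)$ for the instantiated heads. There are polynomially many ground rules. In this section, a \emph{model} is a model of $\Omc$ and $\Dmf$ with domain $\dom(\Dmf)$, identified with its set of facts.

\begin{definition}
A \emph{failure} is a pair $(g,i)$ of a ground rule and the index of one of its heads. A structure $\Mmf$ \emph{has} this failure if $B(g)\subseteq\Mmf$ and $\alpha_i(g)\notin\Mmf$.

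A \emph{predictor} $p$ assigns a head index $p(H,g)$ to every finite sequence $H$ of failures and every ground rule $g$ with at least one head. The \emph{histories} of $p$ are defined inductively: the empty sequence is a history, and if $H$ is a history, then so is $H\,(g,p(H,g))$. The predictor has \emph{bound $d$} if no model has all failures of a history of length $d$.
\end{definition}

For a history $H$, let $\Mmf_H$ be the least superset of $\Dmf$ that contains $\alpha_{p(H,g)}(g)$ whenever it includes $B(g)$, for all ground rules $g$ with at least one head.

\begin{lemma}\label{lem:min}
If $p$ has bound $d$, then every minimal model equals $\Mmf_H$ for a history $H$ of length less than $d$.
\end{lemma}

\begin{proof}
Let $\Mmf$ be a minimal model and $H$ a longest history all of whose failures $\Mmf$ has. Then $\Mmf$ has no failure of the form $(g,p(H,g))$, and so $\Mmf_H\subseteq\Mmf$. The set $\Mmf_H$ satisfies all ground rules with a head by construction. It satisfies those without a head because $\Mmf$ does. Hence it is a model and equals $\Mmf$.
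\end{proof}

We now construct two predictors. For both, suppose that $\Omc$ does not alternate. Fix an $\ell$ such that no rule has an alternating sequence of length $\ell$, and let $k$ bound the number of variables in a rule.

\begin{lemma}\label{lem:const}
If $\Omc$ does not alternate and all closed symbols are unary, then there is a predictor whose bound depends only on $\Omc$. Moreover, $p(H,g)$ is determined by the rules and indices that occur in $H$ and $g$, and by the equalities and closed atoms on their elements and the constants of $\Omc$.
\end{lemma}

\begin{proof}
The \emph{shape} of a ground rule $g=(\rho,\bar a)$ consists of $\rho$ and the equalities and closed atoms true of $\bar a$ and the constants of $\Omc$. We view $\bar a$ as an assignment to the variables of $\rho$. A \emph{cell} is a shape together with a list $\sigma$ of assignments $x\mapsto a$ to distinct variables. If $g$ has this shape and agrees with $\sigma$, then its \emph{petal} in the cell is the set of its elements that are neither constants of $\Omc$ nor values in $\sigma$.

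The failures of $H$ are stored in cells, one after the other. To \emph{locate} a ground rule $g$, start in the cell with its shape and the empty list. Suppose that the petal of $g$ meets the petal of a failure stored in the current cell. Then take the first variable $x$ whose value $a$ in $g$ lies in such an intersection, append $x\mapsto a$ to the list, and repeat. Otherwise, stop. Each step assigns a new variable, so at most $k$ steps are made. A failure $(g,i)$ is stored in the cell in which $g$ is located when its turn comes. If $g$ has $m$ heads and its cell holds $t$ failures of $H$, we put
\[
p(H,g)=(t\bmod m)+1 .
\]
This depends only on the data named in the lemma.

Suppose that a model $\Mmf$ has all failures of a history $H$, and consider those stored in one cell. They have the same shape and agree with the same list. Thus they have their petal elements at the same positions and coincide at all other positions. Their petals are pairwise disjoint. Since closed symbols are unary, their tuples form an indiscernible sequence. Their indices run through $1,\dots,m$ cyclically, so this sequence is alternating in $\Mmf$.

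Hence every cell holds fewer than $\ell$ failures. From a given cell, at most $k\cdot k\ell$ other cells can be entered in one step, since each is determined by a variable and an element of a stored failure. The number of steps is at most $k$, and the number of shapes depends only on $\Omc$. So the length of $H$ is bounded in terms of $\Omc$.
\end{proof}

With closed symbols of higher arity, disjoint petals no longer guarantee indiscernibility. We use a counting argument instead.

\begin{lemma}\label{lem:log}
If $\Omc$ does not alternate, then there is a predictor with bound $O(\log n)$ that is computable in polynomial time from $\Dmf$, $H$, and $g$.
\end{lemma}

\begin{proof}
We treat every rule $\rho$ separately and add up the bounds. So all ground rules and failures below belong to $\rho$, which has $m$ heads. We may assume $m\ge2$, since for $m=1$ no model has a failure. By Ramsey's theorem there is an $N\geq\ell$, depending only on $\Omc$, such that every sequence of $N$ tuples for $\rho$ has an indiscernible subsequence of length $\ell$.

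Call a set $X$ of failures \emph{plausible} if for every $Y\subseteq X$ with $1\le|Y|\le N$ there is a structure that
\begin{itemize}
\item has as its domain the elements of $Y$ and the constants of $\Omc$,
\item has the same closed facts as $\Dmf$ on this domain, and
\item satisfies $\Omc$ and has all failures in $Y$.
\end{itemize}
These structures have bounded size, so plausibility is decidable in polynomial time. Subsets of plausible sets are plausible. As $\Omc$ is universal, the failures of a model form a plausible set.

A set $T$ of ground rules is \emph{shattered over $X$} if none of them occurs in $X$ and the set $X\cup\{(g,s(g))\mid g\in T\}$ is plausible for every $s\colon T\to[m]$. Then $|T|<N$. Otherwise we could pick an indiscernible sequence of $\ell$ members of $T$ and let $s$ run through $[m]$ cyclically on it. Plausibility would give an alternating sequence of length $\ell$.

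Let $\Phi(X)$ be the number of sets that are shattered over $X$. It is polynomially bounded and computable in polynomial time. It does not increase when $X$ grows, and $\Phi(X)\ge1$ if $X$ is plausible. We claim that if $g$ does not occur in $X$, then
\begin{equation}\label{eq:phi}
\sum_{i=1}^m\Phi(X\cup\{(g,i)\})\le(m-1)\,\Phi(X).
\end{equation}
Every set $T$ counted on the left omits $g$ and is shattered over $X$. If it is counted $m$ times, then $T\cup\{g\}$ is shattered over $X$ as well. The left-hand side is thus at most $(m-1)a+b$, where $a$ and $b$ count the sets shattered over $X$ that omit and contain $g$, respectively. This proves \eqref{eq:phi}.

Let $X$ be the set of failures in $H$. If $g$ does not occur in $X$, let $p(H,g)$ be the least $i$ that minimizes $\Phi(X\cup\{(g,i)\})$. Otherwise, let it be the least $i$ with $(g,i)\notin X$, or $1$ if there is none.

Suppose that a model has all failures of a history $H$. No model has all $m$ failures of one ground rule, so each ground rule occurs in $H$ at most $m-1$ times. By \eqref{eq:phi}, each first occurrence multiplies $\Phi$ by at most $1-1/m$. At the end, $\Phi$ is still at least $1$. So $H$ has length $O(\log n)$.
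\end{proof}

Lemmas~\ref{lem:min} and~\ref{lem:const} give a \PTime{} algorithm that checks the query for \emph{all} short histories. Datalog has no universal quantifier. It is enough, however, to check the histories that a derivation meets on its way.

\begin{lemma}\label{lem:datalog}
If $\Omc$ does not alternate and all closed symbols are unary, then UCQ-evaluation w.r.t.\ $\Omc$ is Datalog$^{\neq}$-rewritable.
\end{lemma}

\begin{proof}
Let $p$ be the predictor of Lemma~\ref{lem:const}, with bound $d$, and let $q(\bar y)$ be a UCQ. The program derives statements $\mn{Ref}(\bar y;H)$, read as ``no countermodel has the failures $H$'', and $\mn{Der}(\bar y;H;\alpha)$. Here $H$ has length at most $d$, and $\alpha$ is an atom over the symbols of $\Omc$ and $q$. Rules of $\Omc$, head indices, and relation symbols are stored in the predicate name, and elements are stored as arguments. For $|H|=d$, the statement $\mn{Ref}(\bar y;H)$ is derived unconditionally. For $|H|<d$, the rules are as follows.
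\begin{enumerate}
\item Derive $\mn{Der}(\bar y;H;\alpha)$ if $\alpha\in\Dmf$.
\item For $i=p(H,g)$, derive $\mn{Der}(\bar y;H;\alpha_i(g))$ from $\mn{Ref}(\bar y;H\,(g,i))$ and the statements $\mn{Der}(\bar y;H;\alpha)$ for all $\alpha\in B(g)$.
\item Derive $\mn{Ref}(\bar y;H)$ if the atoms $\alpha$ with $\mn{Der}(\bar y;H;\alpha)$ contain a match of $q(\bar y)$, or include $B(g)$ for a ground rule $g$ without heads.
\end{enumerate}
The goal is $\mn{Ref}(\bar y;\varepsilon)$ for the empty history $\varepsilon$. By Lemma~\ref{lem:const}, the side conditions are finite disjunctions of conjunctions of equalities, inequalities, and closed literals. So this is a finite Datalog$^{\neq}$ program.

Let $\Mmf$ be a model with $\Mmf\not\models q(\bar a)$. We show by downward induction on $|H|$ that $\mn{Ref}(\bar a;H)$ is not derived for any history $H$ all of whose failures $\Mmf$ has. There is no such history of length $d$. For a shorter one, every $\alpha$ with $\mn{Der}(\bar a;H;\alpha)$ lies in $\Mmf$, by induction on its derivation. Indeed, when Rule~2 is applied we have $B(g)\subseteq\Mmf$, and the outer induction hypothesis shows that $\Mmf$ does not have the failure $(g,i)$. So Rule~3 never applies. Taking $H=\varepsilon$ shows that the goal is not derived.

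Conversely, let $\Omc,\Dmf\models q(\bar a)$. We show by downward induction that $\mn{Ref}(\bar a;H)$ is derived for all histories of length at most $d$. For $|H|<d$, all $\mn{Ref}$-premises of Rule~2 are available. So all atoms of $\Mmf_H$ over the symbols of $\Omc$ and $q$ are derived. Either $\Mmf_H$ violates a ground rule without heads, or it is a model and satisfies $q(\bar a)$. In both cases Rule~3 applies.
\end{proof}

\section{Dichotomies}

\subsection{Universal Ontologies}

The two preceding sections combine into the main result.

\begin{theorem}\label{thm:main}
Let $\Omc$ be a universal ontology, possibly with closed symbols.
\begin{enumerate}
\item If $\Omc$ alternates, then evaluating $(\Omc,q)$ is \coNP-complete for some UCQ $q$, and the number of minimal models grows exponentially in the number of elements.
\item If $\Omc$ does not alternate, then on instances of size $n$ all minimal models can be listed, and every UCQ can be evaluated, in time $n^{O(\log n)}$.
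\item If $\Omc$ does not alternate and all closed symbols are unary (in particular, if there are none), then all minimal models can be listed in polynomial time, and UCQ-evaluation w.r.t.\ $\Omc$ is Datalog$^{\neq}$-rewritable and in \PTime.
\end{enumerate}
\end{theorem}

\begin{proof}
Point~1 is Theorem~\ref{thm:hard}. For Points~2 and~3, take the predictor of Lemma~\ref{lem:log} or Lemma~\ref{lem:const}, with bound $d$. There are $n^{O(d)}$ histories $H$ of length less than $d$. Compute all $\Mmf_H$, discard those that are not models, and keep the minimal ones among the rest. By Lemma~\ref{lem:min}, these are exactly the minimal models. Rewritability is Lemma~\ref{lem:datalog}.
\end{proof}

Thus, if $\PTime\neq\NP$ and all closed symbols are unary, then four conditions coincide: absence of alternation, a polynomial bound on the number of minimal models, Datalog$^{\neq}$-rewritability, and \PTime{} evaluation of UCQs. The bounds on the number of minimal models also show that alternation does not depend on how $\Omc$ is written as a set of rules.

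\subsection{Dependencies and OWL~2}\label{sec:owl}

In this subsection only, different constants may denote the same element, and there are no closed symbols. Lemma~\ref{lem:choice} then has a strong consequence for ontologies with existential quantifiers, because a single tuple of a model can be reused any number of times.

A \emph{disjunctive dependency} is a sentence $\forall\bar x\,(\beta(\bar x)\to q_1(\bar x)\vee\dots\vee q_m(\bar x))$ with $m\ge1$. Here $\beta$ is a conjunction of relational atoms and the $q_i$ are CQs that may contain equalities. Its \emph{strengthenings} are the sentences $\forall\bar x\,(\beta\to q_i)$.

\begin{theorem}\label{thm:dep}
Let $\Omc$ be any ontology and $\Gamma\subseteq\Omc$ a set of disjunctive dependencies. Without the unique name assumption, the following holds.
\begin{enumerate}
\item If some model of $\Omc$ violates all strengthenings of some member of $\Gamma$, then UCQ-evaluation w.r.t.\ $\Omc$ is \coNP-hard.
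\item Otherwise, $\Omc$ is equivalent to the disjunction of the finitely many ontologies obtained by replacing each member of $\Gamma$ with one of its strengthenings. If UCQ-evaluation is in \PTime{} w.r.t.\ each of them, then it is in \PTime{} w.r.t.\ $\Omc$.
\end{enumerate}
\end{theorem}

\begin{proof}
For Point~1, take pairwise disjoint tuples $\bar a_1,\dots,\bar a_n$ of distinct fresh constants. Let $\Dmf_n$ consist of the atoms of all $\beta(\bar a_j)$ and a fact $U(a)$ for each of these constants, with $U$ fresh. The dependency gives (C1). Condition (C2) is obtained by reinterpreting the constants in the same structure. For (C3), take the given model and let $\bar a_j$ denote a tuple that violates the $i$-th strengthening, where $j\equiv i\pmod m$. Now apply Lemma~\ref{lem:choice}.

The equivalence in Point~2 is immediate. A tuple is a certain answer w.r.t.\ a disjunction of ontologies iff it is one w.r.t.\ each disjunct.
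\end{proof}

A $\SROIQ$ ontology \cite{HKS06} is in \emph{normal form} if it consists of a Horn-$\SROIQ$ ontology in the sense of \cite{ORS11} and of axioms
\[
A_1\sqcap\dots\sqcap A_k\sqsubseteq B_1\sqcup\dots\sqcup B_m
\qquad\text{and}\qquad
A\sqsubseteq({\le}\,m\ S\ B),
\]
where $m\ge2$, the $A$'s and $B$'s are concept names, and $S$ is a simple role. The usual normalization, which introduces names for subconcepts, produces this form. It can turn a tractable ontology into a hard one, since queries can see the new names.

\begin{corollary}\label{cor:owl}
Let $\Omc$ be a $\SROIQ$ ontology in normal form. Without the unique name assumption, UCQ-evaluation w.r.t.\ $\Omc$ is in \PTime{} or \coNP-hard. The criterion that separates the cases is decidable.
\end{corollary}

\begin{proof}
Let $\Gamma$ consist of the displayed axioms, and apply Theorem~\ref{thm:dep}. An axiom of the first kind has the strengthenings $A_1\sqcap\dots\sqcap A_k\sqsubseteq B_i$. An axiom of the second kind is a dependency whose disjuncts are equalities between $m+1$ successors. Each of its strengthenings is equivalent to $A\sqsubseteq({\le}\,1\ S\ B)$.

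So all ontologies in Point~2 are in Horn-$\SROIQ$, for which CQ-evaluation is in \PTime{} in data complexity \cite{ORS11}. Their models are closed under direct products, and hence a UCQ is entailed iff one of its CQs is.

To test the condition in Point~1 for a given axiom, add the assertions $(A_1\sqcap\dots\sqcap A_k\sqcap\neg B_i)(a_i)$ for all $i\in[m]$, or the assertion $(A\sqcap({\ge}\,2\ S\ B))(a)$, with fresh individuals. Then check satisfiability, which is decidable for $\SROIQ$ \cite{HKS06}.
\end{proof}

\section{Non-Dichotomy and Undecidability}

We return to standard names and show that Theorem~\ref{thm:main} depends both on unions in the queries and on the absence of existential quantifiers. No symbols are closed in this section.

\begin{theorem}\label{thm:nodich}
Assume $\PTime\neq\NP$. In each of the following cases there is an ontology for which query evaluation is in \coNP, but neither in \PTime{} nor \coNP-hard:
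\begin{enumerate}
\item universal ontologies and CQs;
\item sentences with prefix $\exists\forall^*$ and UCQs;
\item sentences with prefix $\forall^*\exists$ and UCQs.
\end{enumerate}
\end{theorem}

We need a version of Ladner's theorem \cite{Lad75} that restricts only the number of variables. For $T\subseteq\mathbb N$, let $\mathrm{SAT}_T$ consist of all pairs $(1^n,\varphi)$ such that $n\in T$ and $\varphi$ is a satisfiable CNF with variables among $1,\dots,n$. Let $\mathrm{3SAT}_T$ be its restriction to 3-CNFs.

\begin{lemma}\label{lem:ladner}
If $\PTime\neq\NP$, then there is a set $T$ such that $\{1^n\mid n\in T\}$ is decidable in logarithmic space, $\mathrm{3SAT}_T$ is not in \PTime, and $\mathrm{SAT}$ is not polynomial-time Turing reducible to $\mathrm{SAT}_T$.
\end{lemma}

\begin{proof}
Let $M_0,M_1,\dots$ enumerate the clocked polynomial-time oracle machines. A single infinite computation fixes numbers $0=n_0<n_1<\cdots$ in stages, and $T$ is the union of the intervals $[n_s,n_{s+1})$ with $s$ even. In stage $s$, let $T_s$ be the set that would result from $n_{s+1}=\infty$.

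If $s=2j$, then $T_s$ is cofinite and $\mathrm{3SAT}_{T_s}$ is \NP-complete. Exhaustive search thus finds an input on which $M_j$, with the empty oracle, is wrong about $\mathrm{3SAT}_{T_s}$. If $s=2j+1$, then $T_s$ is finite and $\mathrm{SAT}_{T_s}$ is in \PTime. Exhaustive search thus finds an input on which $M_j$, with oracle $\mathrm{SAT}_{T_s}$, is wrong about $\mathrm{SAT}$.

The stage ends when the input is found. We put $n_{s+1}=2^t$, where $t$ is the total number of steps made so far. All numbers whose membership in $T_s$ was used have been written in unary, so they lie below $n_{s+1}$. There $T$ and $T_s$ agree, and hence the error persists for $T$. To decide whether $n\in T$ for $n\geq1$, run the computation for $\lfloor\log_2 n\rfloor$ steps and count the finished stages.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:nodich}]
Take $T$ from Lemma~\ref{lem:ladner}. Let $\Psi$ be the universal sentences stating that $S$ is an injective partial function, that at most one element is in $\mn{First}$, that this element has no $S$-predecessor, and that elements of $\mn{Last}$ have no $S$-successor. An instance that violates $\Psi$ has no extension that satisfies it. In an instance that satisfies $\Psi$, at most one $S$-path leads from $\mn{First}$ to $\mn{Last}$. Call an element \emph{active} if it lies on such a path and the number of elements of the path belongs to $T$. So the number of active elements is zero or belongs to $T$.

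There is a Datalog program $\Pi$ with extensional symbols $S,\mn{First},\mn{Last}$ and with unary intensional symbols $\mn{Init}$ and $\mn{Acc}$, among others, such that:
\begin{itemize}
\item[(a)] every rule body has exactly one intensional atom, whose first argument is also the first argument of the head;
\item[(b)] on instances that satisfy $\Psi$, the fact $\mn{Acc}(v)$ is derivable from $\mn{Init}(v)$ iff $v$ is active.
\end{itemize}
The program first walks from $\mn{First}$ via $v$ to $\mn{Last}$. It then simulates on this path a two-way multi-head automaton for $T$, which exists for every language in logarithmic space \cite{Har72}. The state is kept in the predicate and the head positions in further arguments. That a head is not at an end of the path is witnessed by a predecessor or successor.

For the lower bounds, we encode $(1^n,\varphi)$ with $n\in T$ as an instance $\Dmf_\varphi$. It consists of an $S$-path $1,\dots,n$ from $\mn{First}$ to $\mn{Last}$, the facts $P(1),\dots,P(n)$, and a fact $C_{e_1e_2e_3}(u_1,u_2,u_3)$ for every clause $(u_1=e_1)\vee(u_2=e_2)\vee(u_3=e_3)$. In each case we show that $\mathrm{3SAT}_T$ reduces to the complement of some query, and that the complement of every query reduces to $\mathrm{SAT}_T$. By Lemma~\ref{lem:ladner}, this suffices.

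\smallskip\emph{Case 1.} Let $\psi$ be the conjunction of $\Psi$, the rules of $\Pi$, and
\[
L_1(x)\to\mn{Init}(x),\qquad
\mn{Acc}(x)\wedge L_0(x)\to\bot,\qquad
C_{e_1e_2e_3}(x_1,x_2,x_3)\to\bigvee_{h=1}^3L_{e_h}(x_h),
\]
all universally quantified. By (b), $\Dmf_\varphi$ is consistent with $\psi$ iff $\varphi$ is satisfiable.

Conversely, consistency of an arbitrary $\Dmf$ with $\psi$ reduces to $\mathrm{SAT}_T$. Call $v$ \emph{blocked} if $\mn{Acc}(v)$ follows from $\Dmf$ by $\Pi$ and the first displayed rule. If $\Dmf$ violates $\Psi$ or contains $L_0(v)$ for a blocked $v$, then it is inconsistent. Assume otherwise. By (a) and (b), adding $L_1(v)$ can only produce the new $\mn{Acc}$-fact $\mn{Acc}(v)$, and only for active $v$. So we may give blocked elements the label $L_1$ alone, and all other inactive elements both labels. Every remaining element is active and receives exactly one label, which must be $L_0$ if $\Dmf$ says so. What is left is a CNF over the active elements.

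Now let
\[
\Omc=\{(\psi\wedge\forall x\,\neg E(x))\vee\forall x\,E(x)\},
\]
which is equivalent to a universal sentence. Let $\Dmf^+$ extend $\Dmf$ by $E(a)$ for all $a\in\dom(\Dmf)$. It is always a model. If $\Dmf$ has an $E$-fact or is inconsistent with $\psi$, then all models contain $\Dmf^+$, and the certain answers are the answers in $\Dmf^+$. Otherwise some model has no $E$-fact. Then a CQ that uses $E$ has no certain answers, and for any other CQ the model $\Dmf^+$ shows that the certain answers are the answers in $\Dmf$. So the complement of every CQ reduces to consistency with $\psi$. Moreover, $\Omc,\Dmf_\varphi\models\exists x\,E(x)$ iff $\varphi$ is unsatisfiable.

\smallskip\emph{Case 2.} Let $\Pi(z)$ be $\Pi$ with $z$ added as the last argument of every intensional atom, and with all variables but $z$ universally quantified. Let $\Omc$ consist of
\[
\exists z\,\bigl(\Psi\wedge\Pi(z)\wedge\forall x\,\mn{Init}(x,z)\wedge\forall x\,(\mn{Acc}(x,z)\to L_0(x)\vee L_1(x))\bigr).
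\]
Let $\Dmf$ satisfy $\Psi$, and let $s$ map the active elements to $\{0,1\}$. Define $\Mmf_s$ by adding to $\Dmf$ a fresh element $z$, the facts $\mn{Init}(x,z)$ for all $x$, their consequences under $\Pi(z)$, and $L_{s(v)}(v)$ for all active $v$. Since $z$ is fresh, the intensional facts in $\Dmf$ play no role, and $\Mmf_s$ is a model by (b). Every model of $\Omc$ and $\Dmf$ admits a homomorphism from some $\Mmf_s$ that fixes $\dom(\Dmf)$ and sends $z$ to a witness of the existential quantifier. Hence
\begin{equation}\label{eq:ms}
\Omc,\Dmf\not\models q(\bar a)\quad\text{iff}\quad\Mmf_s\not\models q(\bar a)\text{ for some }s.
\end{equation}
Each fact is in all $\Mmf_s$, in none, or in exactly those with a certain value of one $s(v)$. So the right-hand side of \eqref{eq:ms} is the satisfiability of a CNF over the active elements, with one clause for each potential match of $q(\bar a)$. For the lower bound, let $q$ be the union of the CQs
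\[
\exists x_1x_2x_3\,\Bigl(C_{e_1e_2e_3}(x_1,x_2,x_3)\wedge\bigwedge_{h=1}^3L_{1-e_h}(x_h)\Bigr).
\]
Then $\Omc,\Dmf_\varphi\not\models q$ iff $\varphi$ is satisfiable.

\smallskip\emph{Case 3.} Take constants $c_0,c_1$. Let $\Omc$ be the conjunction of $\Psi$, $\forall z\,\Pi(z)$, and the universal closures of
\[
P(x)\to\exists z\,\mn{Init}(x,z),\qquad
\mn{Acc}(x,z)\to z=c_0\vee z=c_1,\qquad
\mn{Init}(x,c_e)\to L_e(x)\quad(e=0,1).
\]
This can be written with prefix $\forall^*\exists$. Close $\Dmf$ under the Datalog rules of $\Omc$. If the result violates $\Psi$ or the middle sentence, then $\Dmf$ is inconsistent.

Otherwise define $\Mmf_s$ as follows. For every $v$ with $P(v)\in\Dmf$, add $\mn{Init}(v,c_{s(v)})$ if $v$ is active, and $\mn{Init}(v,z_v)$ with a fresh $z_v$ if it is not. Then close under the Datalog rules. By (a) and (b), $\Mmf_s$ is a model. In every model, the witness for an active $v$ is $c_0$ or $c_1$, so every model admits a homomorphism from some $\Mmf_s$ that fixes $\dom(\Dmf)$. Thus \eqref{eq:ms} holds again. By (a), each fact depends on at most one value $s(v)$, and we conclude as in Case~2.
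\end{proof}

For CQs, giving up invariance also destroys decidability, even under the strongest guardedness restrictions of \cite{HLPW}. Their language uGF$^-_2(1)$ consists of sentences $\forall x\,\varphi(x)$, where $\varphi$ is an equality-free guarded formula with two variables, without nested quantifiers and without subsentences. They prove that tractability is decidable for finite sets of such sentences.

\begin{theorem}\label{thm:undec}
Unless $\PTime=\NP$, it is undecidable whether CQ-evaluation w.r.t.\ a given GF ontology is in \PTime, and whether it is \coNP-hard. This holds already for Boolean combinations of uGF$^-_2(1)$ sentences.
\end{theorem}

\begin{proof}
We reduce from the halting problem for deterministic two-counter machines started on zero counters \cite{Min67}. A transition $t$ leads from a state $p$ to a state $p'$. For $i=1,2$, it requires counter $i$ to be zero or requires it to be positive, and it adds $\delta_i\in\{-1,0,1\}$ to it, never making it negative. The initial state is $p_0$, and the halting state $p_h$ has no outgoing transition.

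Let $\Sigma$ consist of unary symbols $\mn{Start}$ and $\mn{Halt}$ and a binary symbol $R_t$ for each transition. We define three $\Sigma$-structures. For $i=1,2$, the structure $\Jmf_i$ has domain $\mathbb N$, with $\mn{Start}=\{0\}$ and $\mn{Halt}=\mathbb N$. Its relation $R_t$ contains $(n,n+\delta_i)$ whenever $n$ passes the test of $t$ for counter $i$. The structure $\Jmf_3$ has the states as its domain, with $\mn{Start}=\{p_0\}$, $\mn{Halt}=\{p_h\}$, and $R_t=\{(p,p')\}$.

The product $\Jmf_1\times\Jmf_2\times\Jmf_3$ is the configuration graph of the machine. By determinism, the two ends of an edge either both reach a halting configuration or both do not. Hence:
\begin{itemize}
\item[$(*)$] if a connected Boolean CQ that contains both $\mn{Start}$ and $\mn{Halt}$ is true in $\Jmf_1$, $\Jmf_2$, and $\Jmf_3$, then the machine halts.
\end{itemize}

For $i=1,2$, let $\gamma^i_n(x,y)$ be the conjunction of all atoms that are true of $(n,n+1)$ in $\Jmf_i$. Note that $\gamma_n^i=\gamma_1^i$ for $n\ge1$. For $\Sigma'\subseteq\Sigma$, let $\lambda_{\Sigma'}$ state that some element $x$ satisfies all $\Sigma'$-atoms in the single variable $x$. With fresh symbols $G$, $Z$, and $Z_p$, put $\sigma_0=\lambda_\Sigma$ and, for $i=1,2$,
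\begin{align*}
\sigma_i={}&\exists x\exists y\,(G(x,y)\wedge\gamma_0^i\wedge\neg Z(y))
\wedge\forall x\,\bigl(\neg Z(x)\to\exists y\,(G(x,y)\wedge\gamma_1^i\wedge\neg Z(y))\bigr),\\
\sigma_3={}&\exists x\,(\mn{Start}(x)\wedge\neg Z_{p_0}(x))\wedge\forall x\,(\neg Z_{p_h}(x)\to\mn{Halt}(x))\\
&{}\wedge\bigwedge_t\forall x\,\bigl(\neg Z_p(x)\to\exists y\,(R_t(x,y)\wedge\neg Z_{p'}(y))\bigr).
\end{align*}
Each $\Jmf_i$ can be expanded to a model of $\sigma_i$. Let $\chi$ be the conjunction of $\lambda_{\Sigma\setminus\{\mn{Start}\}}$, $\lambda_{\Sigma\setminus\{\mn{Halt}\}}$, and the statement that three fresh unary symbols properly color a fresh binary relation $E$. The ontology
\[
\Omc=\{\sigma_0\vee\sigma_1\vee\sigma_2\vee\sigma_3\vee\chi\}
\]
has the required form.

Suppose that the machine halts, using transitions $t_1,\dots,t_n$. Let $q$ ask for a path from $\mn{Start}$ to $\mn{Halt}$ along $R_{t_1},\dots,R_{t_n}$. Each of $\sigma_0,\dots,\sigma_3$ entails $q$. For $\sigma_1$ and $\sigma_2$, this is because their models contain homomorphic images of $\Jmf_1$ and $\Jmf_2$. Let $\Dmf$ consist of $E$-facts. If $\Dmf$ is not 3-colorable, then no model of $\Dmf$ satisfies $\chi$, so $\Omc,\Dmf\models q$. Otherwise, color $\Dmf$ and add two isolated elements to satisfy $\chi$. In this model $q$ is false. So $q$ is \coNP-hard.

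Suppose that the machine does not halt. A CQ is entailed iff all its connected components are. We show that for connected $q$, if $\Omc,\Dmf\models q(\bar a)$ and $\Dmf\not\models q(\bar a)$, then $q$ is Boolean and $\Omc\models q$. It follows that every CQ can be evaluated directly on $\Dmf$ after deleting a fixed set of components, which is in \PTime.

The disjoint union of $\Dmf$ and a one-element $\Sigma$-structure in which all atoms hold satisfies $\sigma_0$. So $q$ is Boolean and uses only $\Sigma$. For $i\in\{1,2,3\}$, let $\Amf$ be any model of $\sigma_i$. Take its disjoint union with $\Dmf$ and make $Z$ and all $Z_p$ true on $\dom(\Dmf)$. The result satisfies $\sigma_i$ and hence $q$. The match must lie in $\Amf$, so $\sigma_i\models q$. In particular, $q$ is true in $\Jmf_i$. By $(*)$, $q$ omits $\mn{Start}$ or $\mn{Halt}$, and so $\chi\models q$. As also $\sigma_0\models q$, we obtain $\Omc\models q$.
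\end{proof}

\section{Decision Problems}

Definition~\ref{def:alt} speaks about sequences of all lengths. We show that a sufficiently regular sequence of polynomial length is enough.

\begin{theorem}\label{thm:decide}
It is \NExp-complete to decide whether a given universal ontology, possibly with closed symbols, alternates. The lower bound holds without closed symbols and without equality.
\end{theorem}

\begin{proof}
Let $w$ be the least number that exceeds the number of variables in every rule and twice the arity of every symbol of $\Omc$, with equality counted as binary. Divide an alternating sequence for a rule with $m$ heads into \emph{blocks} of $m$ consecutive tuples. A \emph{blueprint} is an alternating sequence of $w$ blocks such that
\begin{itemize}
\item the underlying model of $\Omc$ contains only the elements of the sequence and the constants of $\Omc$;
\item any two subsequences of equally many blocks satisfy the same equalities and the same atoms over \emph{all} symbols and constants of $\Omc$.
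\end{itemize}
We claim that $\Omc$ alternates iff some rule has a blueprint. A blueprint has polynomially many elements, so it can be guessed and verified in exponential time.

If $\Omc$ alternates, apply Ramsey's theorem to the blocks of a long alternating sequence. This gives $w$ blocks with the second property. They still form an alternating sequence, and we restrict the model to them and the constants.

Conversely, take a blueprint and $n\ge w$ formal copies of its first block. Declare an atom or equality over the constants and the blocks $j_1<\dots<j_t$ to be true iff the corresponding one over the blocks $1,\dots,t$ is true in the blueprint. By the second property, any $w$ formal blocks carry a copy of the blueprint. Every instance of an equality axiom or of a rule involves at most $w$ blocks. So the declared equality is a congruence, and the quotient is a model of $\Omc$. The displayed condition in Definition~\ref{def:alt} concerns one block at a time. Indiscernibility compares two atoms at a time, which together involve at most $w$ blocks. Both are thus inherited from the blueprint, and we obtain an alternating sequence of length $nm$.

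For the lower bound, satisfiability of equality-free sentences $\exists\bar z\,\forall\bar x\,\varphi$ with $\varphi$ quantifier-free is \NExp-hard \cite{Lew80}. Replace $\bar z$ by constants and add $\forall x\,(A(x)\vee B(x))$ with $A$ and $B$ fresh. If the sentence is unsatisfiable, then the resulting ontology has no models and does not alternate. Otherwise, duplicating elements gives an infinite model in which the constants are distinct. Splitting it into two infinite parts $A$ and $B$ yields alternating sequences of all lengths.
\end{proof}

By Theorem~\ref{thm:main}, if $\PTime\neq\NP$, then deciding whether UCQ-evaluation is in \PTime{} is \textsc{coNExpTime}-complete for universal ontologies with unary or no closed symbols.

\section{Conclusion}

Guardedness and invariance under disjoint unions are not needed for a dichotomy on the level of ontologies. For UCQs and without closed predicates, the entire universal fragment has a decidable dichotomy between Datalog$^{\neq}$-rewritability and \coNP-hardness. The single model of a materializable ontology is replaced by polynomially many minimal models. The proofs rely on two facts: the data can assert the body of any rule, and a UCQ can observe any of its heads. In Theorem~\ref{thm:nodich}, an existential quantifier takes away the first and the restriction to CQs takes away the second.

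Several questions are not answered here. The main one is whether the bound $n^{O(\log n)}$ for closed predicates of higher arity can be made polynomial. A first step would be to settle the growth of the number of minimal models in that case. We also do not know whether Corollary~\ref{cor:owl} holds with standard names, or whether Theorem~\ref{thm:undec} extends to UCQs.

\end{document}
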